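# The Continuous Time Limit of the Particle Gaussian Mixture (PGM) Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The particle Gaussian mixture (PGM) filter rebuilds its mixture by k-means clustering before every measurement, whereas its convergence theory assumes perfect clustering. In this paper, we determine what the k-means filter becomes when the ensemble is infinite and the measurement interval $\tau$ tends to zero. For a scalar nonlinear diffusion and a well separated prior, the mixture collapses onto atoms. A mode at distance $\delta$ from its nearest neighbour has variance asymptotic to $\delta^2/(8\log(1/\tau))$, and the atoms obey explicit nearest neighbour equations as long as they remain nondegenerate. For two modes the limit is unique and global in time, and is a Wonham filter with moving levels. We prove that this limit loses an unstable linear signal exponentially fast with probability one, although the Kalman–Bucy filter tracks it. For an unobserved Ornstein–Uhlenbeck signal and any number of modes, the steady state is a binomial distribution.

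## I. Introduction

Modern sensors often report much faster than the observed system evolves. It is therefore important to know how a recursive estimator behaves as the sampling interval shrinks. The Kalman filter becomes the Kalman–Bucy filter [1], and the Bayes filter of a finite state signal becomes the Wonham filter [2]. The ensemble Kalman filter (EnKF) also has a well understood continuous time limit [3]. Gaussian mixture filters were introduced to represent multimodal densities [4], and suitable versions converge to the true filter as the number of components grows [5], [6].

The PGM filter of Raihan and Chakravorty [7], [8] propagates an ensemble, clusters it, and gives each cluster a Kalman update. Its convergence was established under perfect clustering, and [7] leaves the effect of an actual clustering scheme open. Implementations mostly use k-means [7], [9]. Hard assignments are known to bias a mixture fit [10], but for a single fit to separated modes the bias of the means is exponentially small [11]. This suggests that k-means is harmless for separated modes. However, the PGM filter feeds each fit into the next.

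In this paper, we ask what the continuous time counterpart of the PGM filter is. We find that the exponentially small clustering errors determine it. Each mode settles at the width where the clipping of its tails cancels the process noise. This width tends to zero, and the noise reappears as an exchange of mass and a repulsion between atoms. To our knowledge, this limit has not been identified before. We determine it completely for two modes, the maximum used in every experiment of [7].

Section II specifies the filter, and Section III derives the limit. Section IV treats the order selection and merging rules of [7]. Section V solves two linear examples.

## II. Preliminaries: PGM Filtering with Frequent Measurements

Let the scalar state and observation satisfy
$$dX=f(X)\,dt+\sqrt q\,dW,\qquad dY=h(X)\,dt+dB. \tag{1}$$

**Assumption 1.** The functions $f,h$ are globally Lipschitz and $q>0$. The Brownian motions $W,B$ and the initial state are independent.

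At time $n\tau$ the filter receives $y=Y_{n\tau}-Y_{(n-1)\tau}$, and treats $y/\tau$ as a measurement of $h(X)$ with noise variance $1/\tau$. Let $\mathcal G(x;\mu,P)$ denote the Gaussian density. We fix the number of modes $M\ge2$ and replace ensemble averages by expectations. One step from $\sum_i\omega_i\mathcal G(x;\mu_i,P_i)$ is as follows.

1. **Propagation.** Let $\nu_i$ be the law of $\xi+\tau f(\xi)$ plus independent $N(0,q\tau)$ noise, where $\xi\sim N(\mu_i,P_i)$. Put $\nu=\sum_i\omega_i\nu_i$.
2. **Clustering.** Choose $M$ centres minimizing $\int\min_i|x-c_i|^2d\nu$. Let $\omega_i^-,\mu_i^-,P_i^-$ be the mass, mean and variance of the $i$th cell from the left.
3. **Measurement update.** Let $\hat z_i,S_i,\Gamma_i$ be the mean of $h$, its variance, and its covariance with $x$. They may be computed under either the fitted Gaussian or the law of the cell. Set
$$\mu_i^+=\mu_i^-+\frac{\Gamma_i(y-\tau\hat z_i)}{1+\tau S_i},\quad P_i^+=P_i^--\frac{\tau\Gamma_i^2}{1+\tau S_i},\quad \omega_i^+\propto\omega_i^-\,\mathcal G(y;\tau\hat z_i,\tau+\tau^2S_i). \tag{2}$$

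Since $\nu$ has a density and finite variance, optimal centres exist, are distinct, and equal the means of their cells [12]. The cuts between cells are thus $b_j=(\mu_j^-+\mu_{j+1}^-)/2$.

Let $\Theta$ be the set of parameters $\theta=(\omega,\mu)$ with positive weights summing to one and $\mu_1<\dots<\mu_M$. Define
$$L=\log(1/\tau),\qquad H=\sum_i\omega_iP_i,\qquad \Delta_j=\mu_{j+1}-\mu_j,\qquad v_i=\tfrac18\min(\Delta_{i-1},\Delta_i)^2 .$$
The gaps are indexed by $j=1,\dots,M-1$. When comparing gaps we take $\Delta_0=\Delta_M=\infty$. In all other formulas, terms belonging to gaps $0$ and $M$ are omitted.

**Assumption 2.** The prior is a fixed, well separated mixture: its variances are positive and $H(0)\le H_*$. The threshold $H_*>0$ depends only on $\theta(0)$ and is supplied by Lemma 4.

## III. The Continuous Time PGM Filter

We first describe the limit, then prove convergence, and finally compare it with other filters.

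### A. The Limit Equations

Given $\lambda_j\ge0$ with $\sum_j\lambda_j=1$, put
$$k_j=\sum_{i\le j}\omega_i-\sum_{l<j}\lambda_l-\tfrac12\lambda_j. \tag{3}$$
With $\bar h=\sum_i\omega_ih(\mu_i)$, the limit equations are
$$d\omega_i=4q\Big(\frac{k_{i-1}}{\Delta_{i-1}^2}-\frac{k_i}{\Delta_i^2}\Big)dt+\omega_i\big(h(\mu_i)-\bar h\big)(dY-\bar h\,dt), \tag{4}$$
$$\dot\mu_i=f(\mu_i)+\frac q{2\omega_i}\Big(\frac{\lambda_{i-1}-4k_{i-1}}{\Delta_{i-1}}-\frac{\lambda_i+4k_i}{\Delta_i}\Big), \tag{5}$$
where, at almost every time,
$$\Delta_j>\Delta_{j-1}\ \Rightarrow\ \lambda_j=0,\ k_j\le0;\qquad \Delta_j>\Delta_{j+1}\ \Rightarrow\ \lambda_j=0,\ k_j\ge0. \tag{6}$$

The process noise feeds variance into mode $i$ at rate $q\omega_i$. The flow of variance across gap $j$ is $qk_j$, and $q\lambda_j$ is the rate at which it is converted there into spread of the means. Rule (6) says that a mode leaks only toward a nearest neighbour.

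When adjacent gaps differ, (6) determines $\lambda$. The gaps longer than both neighbours divide the modes into blocks. Then $\lambda_j$ equals the weight of a block at its shortest gap, and vanishes elsewhere.

For $M=2$, we have $\lambda_1=1$. With $\Delta=\mu_2-\mu_1$, the equations become
$$\begin{aligned}
d\omega_2&=\frac{2q}{\Delta^2}(\omega_1-\omega_2)\,dt+\omega_1\omega_2\big(h(\mu_2)-h(\mu_1)\big)(dY-\bar h\,dt),\\
\dot\mu_1&=f(\mu_1)-\frac q{2\Delta}\Big(3-\frac{\omega_2}{\omega_1}\Big),\qquad
\dot\mu_2=f(\mu_2)+\frac q{2\Delta}\Big(3-\frac{\omega_1}{\omega_2}\Big).
\end{aligned}\tag{7}$$
The first line is the Wonham filter for a signal that jumps between $\mu_1$ and $\mu_2$ at rate $2q/\Delta^2$.

### B. Analysis of the k-means PGM Filter

Lemmas 1–3 concern one step with $\theta$ in a compact set $K\subset\Theta$, and with $H$ and $\tau\ge0$ sufficiently small. The positive constants $c,C$ depend on $K$ and the model. The mean and variance of $\nu_i$ are
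$$\tilde\mu_i=\mu_i+\tau f(\mu_i)+O(\tau\sqrt H),\qquad \tilde P_i=P_i+q\tau+O(\tau H). \tag{8}$$

**Lemma 1.** *We have $|\mu_i^--\mu_i|\le C\sqrt{H+\tau}$. If the $\nu_i$ are Gaussian, then $\mu^-$ is the only vector within distance $c$ of $\mu$ whose entries are the means of their own cells.*

*Proof.* The centres $\tilde\mu_i$ cost at most $\sum_i\omega_i\tilde P_i\le C(H+\tau)$. The optimal cost is no larger and the weights are bounded below, so each $\tilde\mu_i$ has an optimal centre within $C\sqrt{H+\tau}$. This accounts for all $M$ centres.

Near $\mu$, the derivative of the map from centres to cell means is at most $C$ times the density of $\nu$ at the cuts. For narrow Gaussians this is less than $1/2$, which gives uniqueness. ∎

The mass misassigned across cut $j$, to the right and to the left, is described by the measures
$$\phi_j^+=\sum_{i\le j}\omega_i\nu_i|_{(b_j,\infty)},\qquad \phi_j^-=\sum_{i>j}\omega_i\nu_i|_{(-\infty,b_j]}.$$
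Let $m_j,d_j,s_j$ be the integrals of $1$, $x-b_j$, $(x-b_j)^2$ against $\phi_j=\phi_j^+-\phi_j^-$. Both directions contribute positively to $d_j$. With $g_j=\mu_{j+1}^--\mu_j^-$, define
$$\kappa_j=\tfrac14g_j^2m_j,\qquad D_j=2g_jd_j,\qquad D=\sum_jD_j,\qquad \beta=\sum_j(\phi_j^++\phi_j^-)(\mathbb R).$$
The restriction of $\nu$ to cell $i$ is $\omega_i\nu_i+\phi_{i-1}-\phi_i$. Integrating $1$, $x-\mu_i^-$ and $(x-\mu_i^-)^2$ gives the exact identities
$$\begin{aligned}
\omega_i^--\omega_i&=m_{i-1}-m_i,\\
\omega_i(\mu_i^--\tilde\mu_i)&=d_{i-1}-d_i-\tfrac12(g_{i-1}m_{i-1}+g_im_i),\\
\omega_i^-P_i^--\omega_i\tilde P_i&=\kappa_{i-1}-\kappa_i-\tfrac12(D_{i-1}+D_i)+s_{i-1}-s_i+\omega_i(\mu_i^--\tilde\mu_i)^2.
\end{aligned}\tag{9}$$

**Lemma 2.** *Let $r=|b-\mu_i|\in[c,C]$. For $a=0,1,2$, the integral $I_a$ of $|x-b|^a$ over the tail of $\nu_i$ beyond $b$ satisfies*
$$cP_i^{a+1/2}e^{-r^2/2P_i}-C\tau^3\le I_a\le CP_i^{a+1/2}e^{-r^2/2P_i}+C\tau^3. \tag{10}$$
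*Consequently,*
$$D\ge ce^{-C/H}-C\tau^3,\qquad H\beta\le CD+C\tau^3,\qquad (\beta+D)^2+\sum_j|s_j|\le CHD+C\tau^3. \tag{11}$$

*Proof.* For $N(\mu_i,P_i)$, (10) is the usual Gaussian tail estimate. Propagation moves a sample by at most $\tau^{1/3}$, except on an event that contributes $O(\tau^3)$ to each moment. If $P_i\ge\tau^{1/3}$, shifting $r$ by $\tau^{1/3}$ changes the exponential by a bounded factor. Otherwise all terms are $O(\tau^3)$. This proves (10).

Some $P_i$ is at least $H$, which gives the first bound in (11). For the second, fix a small $c_1>0$. A tail with $P_i\ge c_1H$ has $HI_0\le CI_1+C\tau^3$. A tail with $P_i<c_1H$ has $I_0\le Ce^{-c/(c_1H)}+C\tau^3$, which the first bound controls.

Finally, (10) gives $I_2\le CHI_1+C\tau^3$ and $\beta+D\le CH^2+C\tau^3$. Together with the second bound, these give the third. ∎

The mass exchanged is thus allowed to be as large as $D/H$, which is too large to sum over time. We remove its leading effect by a change of variables, the usual corrector device for dynamics with a fast component (compare [13]).

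Define smooth vector fields on $\Theta$ by
$$F=\sum_if(\mu_i)\partial_{\mu_i},\qquad \Sigma=\sum_i\omega_i(h(\mu_i)-\bar h)\partial_{\omega_i},\qquad U_j=\frac1{2\Delta_j}\Big(\frac{\partial_{\mu_{j+1}}}{\omega_{j+1}}-\frac{\partial_{\mu_j}}{\omega_j}\Big),$$
$$A_j=\frac4{\Delta_j^2}(\partial_{\omega_{j+1}}-\partial_{\omega_j})-\frac2{\Delta_j}\Big(\frac{\partial_{\mu_{j+1}}}{\omega_{j+1}}+\frac{\partial_{\mu_j}}{\omega_j}\Big),$$
where each $\partial$ denotes a coordinate vector. Equations (4)–(5) read
$$d\theta=\Big[F+q\sum_j(k_jA_j+\lambda_jU_j)\Big]dt+\Sigma\,(dY-\bar h\,dt).$$
Put
$$G_j=\sum_{i\le j}\omega_iP_i,\qquad \chi=\theta+\sum_jG_jA_j(\theta),\qquad \bar\kappa_j=q\tau\sum_{i\le j}\omega_i-\sum_{l<j}D_l-\tfrac12D_j .$$

**Lemma 3.** *Let $\varepsilon=HD+\tau\sqrt H+\tau^2$ and $\mathcal R=\sum_{j,l}G_j\kappa_l(A_l\cdot\nabla)A_j$. Then*
$$H^--H=q\tau-D+O(\varepsilon),\qquad G_j^--G_j=\bar\kappa_j-\kappa_j+O(\varepsilon), \tag{12}$$
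$$\chi^--\chi=\tau F+\sum_j(\bar\kappa_jA_j+D_jU_j)+\mathcal R+O(\varepsilon). \tag{13}$$
*In particular,*
$$H^--H\le2q\tau-D/2,\qquad |\mathcal R|+|\chi^--\chi|\le C(\tau+D). \tag{14}$$

*Proof.* By (8) and (9), the increments of $\theta$ and $G_j$ are $O(\tau+\beta+D)$. By (11), a product of two such quantities is $O(\varepsilon)$, as is $s_j$. Summing the last line of (9) gives (12).

For the same reason we may replace $g_j$ by $\Delta_j$ in the first two lines of (9). This gives
$$\theta^--\theta=\tau F+\sum_j(\kappa_jA_j+D_jU_j)+O(\varepsilon).$$
Expand $\chi^--\chi$ to first order. The terms $\kappa_jA_j$ cancel by (12), and the variation of the $A_j$ contributes $\mathcal R+O(\varepsilon)$. Lastly, $|\mathcal R|\le CH\beta$, so (11) gives (14). ∎

Next, we show that the variances of the prior disappear in vanishing time.

**Lemma 4.** *If $H_*$ is small enough, there are $\theta_*\in\Theta$ with $|\theta_*-\theta(0)|\le CH(0)$ and integers $n_0=n_0(\tau)$ such that $n_0\tau\to0$, $\theta(n_0)\to\theta_*$ and $H(n_0)\to0$ in probability.*

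*Proof.* First iterate the clustering step alone, with $\tau=0$. By (14), $H$ decreases, $\sum D\le2H(0)$, and $\chi$ has total variation at most $CH(0)$. Since $|\chi-\theta|\le CH$, the iterates stay in a compact neighbourhood of $\theta(0)$ when $H_*$ is small. As $D\to0$, (11) forces $H\to0$. Thus $\theta$ converges to some $\theta_*$.

Now let $\tau\to0$ with the number of steps fixed. Limits of optimal centres are optimal for the limiting mixture, and are unique by Lemma 1. The cell moments therefore converge, and the update (2) tends to the identity. So the first $n$ states converge to the iterates above. Let $n_0$ tend to infinity slowly enough. ∎

Fix $T<\infty$ and a compact $K\subset\Theta$ with $\theta_*$ in its interior. Let $\theta^\tau_t=\theta(\max(n_0,\lfloor t/\tau\rfloor))$, stopped at the time $\sigma^\tau$ when it leaves $K$ or $t$ reaches $T$. Below, $\sum_n$ runs over the steps from $n_0$ up to time $t\wedge\sigma^\tau$.

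**Lemma 5.** *After step $n_0$, $\sup H\to0$ in probability. Outside an event of arbitrarily small probability, for a suitable $C$, we have $H\le C/L$ after a time $o(1)$, and the sum of $D$ over any interval $[s,t]$ is at most $C(t-s)+o(1)$.*

*The processes $\theta^\tau$ are tight with continuous limits. Uniformly in $t$, in probability,*
$$\theta_t^\tau=\theta_*+\sum_n\Big[\tau F+\sum_j(\bar\kappa_jA_j+D_jU_j)+\mathcal R+\Sigma(\theta^-)\big(y-\tau\bar h(\theta^-)\big)\Big]+o(1), \tag{15}$$
$$\sum_n(D-q\tau)=o(1),\qquad \sum_n(\kappa_j-\bar\kappa_j)=o(1). \tag{16}$$

*Proof.* By localization, we may assume that $h(X_t)$ is bounded and that $|y|\le1$ at every step. We also stop if $H$ leaves the range of Lemmas 1–3.

We have $\hat z_i=h(\mu_i^-)+O(\sqrt{H^-})$ and $S_i,\Gamma_i=O(H^-)$. Up to a term independent of $i$, the log-likelihood in (2) is
$$\hat z_iy-\tfrac12\tau\hat z_i^2+\tfrac12S_i(y^2-\tau)+O(|y|^3+\tau^{3/2}).$$
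By Taylor expansion, the update adds $\Sigma(\theta^-)(y-\tau\bar h(\theta^-))$ to $\chi$ and leaves $G_j$ and $H$ unchanged, up to errors
$$O(\sqrt{H^-})\,y+O(1)(y^2-\tau)+O(\tau\sqrt{H^-}+|y|^3+\tau^{3/2}). \tag{17}$$
The first two coefficients in (17) are predictable.

Likewise $\log(H^+/H^-)=O(1)y+O(\tau+y^2)$, with a predictable first coefficient. Hence $\Lambda=\sum_n\log(H^+/H^-)$ is tight with continuous limits. Restrict to an event on which $|\Lambda|$ is bounded, and put $\hat H=e^{-\Lambda}H$. By (14),
$$\hat H(n+1)-\hat H(n)\le C\tau-cD. \tag{18}$$
If $H\ge C/L$ with $C$ large, (11) gives $D\ge\sqrt\tau$. Therefore
$$\hat H(n)\le\max\{H(n_0)-c(n-n_0)\sqrt\tau,\ C/L\}.$$
This proves the claims about $H$ and removes the extra stopping. Summing (18) proves the claim about $D$.

It follows that $\sum_n\varepsilon\to0$ and $\chi-\theta\to0$. The sums of (17) vanish by Doob's inequality. Thus (15) and (16) follow from Lemma 3. Tightness follows from (14), the bound on the sums of $D$, and the boundedness of $\Sigma$. ∎

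Along a subsequence, $\theta^\tau$, $\sigma^\tau$, $Y$, $\Lambda$, the sums $\sum_nD_j$ and the observation sum in (15) converge jointly in law. By the Skorokhod representation, we may suppose that this convergence, and that of the error terms, is uniform and almost sure. We now argue pathwise, and fix $t_0>0$.

**Lemma 6.** *Uniformly on $[t_0,\sigma^\tau]$, we have $LP_i-v_i\to0$.*

*Proof.* We use the following barrier principle. Suppose a sequence is bounded above and has upward steps $o(1)$. Suppose that, for each $\eta>0$, it descends at a speed tending to infinity whenever it exceeds a given continuous function by $\eta$. Then it eventually exceeds that function by at most $o(1)$ after any fixed positive time. Indeed, each excursion lasts a time $o(1)$, during which the function barely changes. By Lemma 5, we may start at a time after which $LH\le C$.

For the lower bound, write
$$\omega_i^-(P_i^--\tilde P_i)=\sum_l\omega_l\int_{\text{cell }i}\big((x-\mu_i^-)^2-\tilde P_i\big)\,d\nu_l .$$
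For $l\ne i$, the integrand is at least $c$ within distance $c$ of the cut facing $\mu_l$, and at least $-1$ elsewhere. By (10), the mass of $\nu_l$ beyond this strip is $o(1)$ times its mass in the strip, plus $O(\tau^3)$. These terms are therefore at least $-C\tau^3$.

For $l=i$, the integral over the whole line is nonnegative, and (10) bounds the tails. Including (8) and the update, we obtain
$$P_i^+\ge P_i+\tfrac12q\tau-C\tau^{(v_i-o(1))/(LP_i)}.$$
Thus $LP_i$ has downward steps $o(1)$, and rises at speed at least $qL/4$ when $LP_i\le v_i-\eta$. The principle, applied to $-LP_i$, gives $LP_i\ge v_i-o(1)$.

For the upper bound, suppose $LH\ge\sum_i\omega_iv_i+\eta$. Then $LP_i\ge v_i+\eta$ for some $i$, and (10) gives $D\ge\tau^{1-c(\eta)}$. By (18), the principle applies to $L\hat H$ with barrier the limit of $e^{-\Lambda}\sum_i\omega_iv_i$. Hence $\sum_i\omega_i(LP_i-v_i)\le o(1)$. Each summand is at least $-o(1)$, so each tends to zero. ∎

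**Lemma 7.** *Uniformly in $t$, we have $\sum_n\mathcal R\to0$.*

*Proof.* On $[t_0,\sigma^\tau]$, write $\mathcal R=\sum_l\Psi_l\,\kappa_l/L$ with $\Psi_l=\sum_jLG_j(A_l\cdot\nabla)A_j$. By Lemma 6, $\Psi_l$ converges uniformly to a continuous function and $LH\ge c$. By (11),
$$\sum_n|\kappa_l|/L\le C\sum_nH\beta\le C.$$
On the other hand, the partial sums of $\kappa_l$ are bounded by (16), so those of $\kappa_l/L$ tend to zero. Approximating the limit of $\Psi_l$ by step functions proves the claim on this interval. The earlier steps contribute at most $Ct_0+o(1)$ by (14), and $t_0$ is arbitrary. ∎

These lemmas lead to the main result.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $\tau\to0$.*

*(a) For every $t_0>0$, uniformly on $[t_0,\sigma^\tau]$ in probability,*
$$P_i=\big(1+o(1)\big)\frac{\min(\Delta_{i-1},\Delta_i)^2}{8\log(1/\tau)}.$$

*(b) The family $(\theta^\tau,\sigma^\tau,Y)$ is tight. In every limit $(\theta,\sigma,Y)$, the process $\theta$ is continuous, starts at $\theta_*$, and satisfies (3)–(6) on $[0,\sigma]$. Either $\sigma=T$ or $\theta_\sigma\in\partial K$.*

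*Proof.* Part (a) is Lemma 6, since every sequence has a subsequence of the kind considered.

By Lemma 5, $\sum_nD_j$ converges to $q\int\lambda_j\,dt$ with $\lambda_j\ge0$ and $\sum_j\lambda_j=1$. Both $\sum_n\bar\kappa_j$ and $\sum_n\kappa_j$ then converge to $q\int k_j\,dt$.

For the observation sum we use a special case of [14, Theorem 2.2]: if adapted càdlàg integrands converge in law jointly with a fixed continuous semimartingale, their Itô integrals converge jointly to the Itô integral of the limit. Now (15) and Lemma 7 give (4)–(5).

To prove (6), take a compact interval of positive times on which $\Delta_j>\Delta_{j-1}$. Every mode $i\le j$ is then farther than $\sqrt{2v_i}$ from $b_j$, by a fixed margin. By (10) and Lemma 6, the moments of $\phi_j^+$ are $o(\tau)$. Hence
$$m_j=-\phi_j^-(\mathbb R)+o(\tau),\qquad D_j\le CH\phi_j^-(\mathbb R)+o(\tau).$$
The first relation gives $k_j\le0$. Since the sums of $\kappa_j$ are bounded, it also bounds the sum of $\phi_j^-(\mathbb R)$ over the interval. The second relation then gives $\lambda_j=0$. The other implication is symmetric. ∎

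**Proposition 2.** *Let $M=2$ and let Assumption 1 hold. From every point of $\Theta$, (7) has a unique solution, which stays in $\Theta$ for all time. Under Assumption 2, the PGM weights and means converge in probability to the solution started at $\theta_*$, uniformly on compact subsets of $(0,\infty)$.*

*Proof.* The coefficients are locally Lipschitz, so there is a unique maximal strong solution. Fix a finite horizon. Put $p=\omega_1\omega_2$, $f_i=f(\mu_i)$ and $h_i=h(\mu_i)$. Then
$$\frac{d}{dt}\Delta^2=2\Delta(f_2-f_1)+q(8-1/p)\le C\Delta^2+4q, \tag{19}$$
so $\Delta$ is bounded. The mean $\bar\mu=\omega_1\mu_1+\omega_2\mu_2$ satisfies
$$d\bar\mu=(\omega_1f_1+\omega_2f_2)\,dt+p\Delta(h_2-h_1)(dY-\bar h\,dt),$$
and is pathwise bounded by Gronwall's inequality. For the variance $V=p\Delta^2$, Itô's formula gives
$$d\log V=\Big[\frac qV+\frac{2(f_2-f_1)}\Delta-p(h_2-h_1)^2\Big]dt-(\omega_2-\omega_1)(h_2-h_1)\Big(dY-\frac{h_1+h_2}2dt\Big).$$
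Every coefficient except the positive term $q/V$ is bounded. So $V$, and with it $p$ and $\Delta$, stays away from zero. The solution is therefore global.

Every limit in Proposition 1 is this solution up to $\sigma$. As the solution is a functional of $Y$, joint convergence in law with $Y$ gives convergence in probability. Letting $K$ exhaust $\Theta$ removes the stopping. ∎

The thinning of the modes is not special to scalar states or separated priors.

**Proposition 3.** *Let the state lie in $\mathbb R^d$, with $f$ affine, $h$ bounded, and any prior with $M$ Gaussian components. Call a step overlapping if two predicted means satisfy $\tilde\mu_l-\tilde\mu_i=\delta u$, $|u|=1$, with*
$$\omega_i\delta^2\ge\tau^{1/4}\quad\text{and}\quad u^T\tilde P_iu\ge\delta^2/L .$$
*The expected fraction of overlapping steps in $[0,T]$ is $O(\sqrt\tau)$.*

*Proof.* Let $H=\sum_i\omega_i\operatorname{tr}P_i$, and use the predicted means as trial centres. At an overlapping step, reassign to $\tilde\mu_l$ the part of component $i$ that is nearer to it. For small $\tau$, this saves
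$$2\omega_i\delta\int\big(u^T(x-\tilde\mu_i)-\delta/2\big)_+d\nu_i\ge c\,\omega_i\delta^2L^{-3/2}\tau^{1/8}\ge\sqrt\tau .$$
Thus $H^-\le(1+C\tau)H+C\tau-\sqrt\tau\,\mathbf 1_{\text{overlapping}}$.

The update does not increase any $P_i$. By Jensen's inequality, $\omega_i^+/\omega_i^-\le\exp(a_i^Ty+C\tau+C|y|^2)$ with $a_i$ bounded and predictable. This has conditional expectation at most $1+C\tau$. By Gronwall's inequality, the expected number of overlapping steps is $O(\tau^{-1/2})$. ∎

**Remark 1.** The true filter has a density. In Proposition 2, the $L_1$ error of the PGM density therefore tends to its largest possible value, $2$, at every $t>0$. This holds even for linear models, where the Kalman update is exact. So k-means cannot replace perfect clustering in the convergence result of [7], however well separated the prior is.

**Remark 2.** The ensemble is infinite throughout, the k-means problem is solved exactly, and the collapse is only logarithmic in $\tau$. For $M\ge3$, we do not prove that the limit stays in $\Theta$ forever, or that it is unique once adjacent gaps are equal.

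### C. Relationship to other Nonlinear Filters

For $M=1$ and a linear model, the PGM recursion is the Kalman filter, and its limit is that of the infinite ensemble EnKF [3]. The singular limit appears with the second mode. The mixture filters of [5], [6] also have narrow components, but their number grows, whereas here it stays fixed.

Recursive quantization [15] also clusters an Euler scheme at every step, but keeps only the mass and mean of each cell. The PGM filter keeps the cell variances too. Although these vanish in the limit, their balance (12) produces every term containing $q$ in (4)–(5). Finally, the collapse of a repeatedly refitted Gaussian in [16] is caused by sampling error, of which there is none here.

## IV. Order Selection and Merging

The implementation in [7] has two further rules. It selects the number of modes by maximizing the likelihood agreement $\int\pi\,d\nu$ of the fitted density $\pi$. It also merges two modes whose normalized squared $L_2$ distance is below $0.01$. Suppose that at most two modes are allowed, as in the experiments of [7].

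**Corollary 1.** *For small enough $H_*$, Proposition 2 remains true when both rules are used.*

*Proof.* On a compact subset of $\Theta$, the one mode fit scores at most $(2\pi\operatorname{Var}\nu)^{-1/2}\le C$. By Jensen's inequality on the first cell, the two mode fit scores at least
$$(\omega_1^-)^2(2\pi eP_1^-)^{-1/2}\ge c(H+\tau)^{-1/2}.$$
The merging distance is $1-O(e^{-c/H})$. Neither rule intervenes while $H$ is small, and the proofs of Lemmas 4 and 5 show that it remains small. ∎

A Gaussian prior behaves differently. For a standard Gaussian $\nu$, the one mode score is $1/(2\sqrt\pi)\approx0.282$. The optimal cut is at zero, so the two mode score is $\mathcal G(\sqrt{2/\pi};0,2-2/\pi)\approx0.271$. For a linear model with a Gaussian prior, the complete algorithm is thus the Kalman filter. Some condition on the prior is therefore necessary in Corollary 1, and the type of the limiting filter depends permanently on the prior.

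## V. Examples

We solve two linear models analytically. In both, perfect clustering would give the exact filter of the discretized model.

### A. Example 1

Let $f(x)=-\alpha x$ with $\alpha>0$, and let $h=0$. The true density tends to $N(0,q/2\alpha)$.

**Proposition 4.** *For every $M\ge2$, the only constant solution of (3)–(6) is the binomial law*
$$\omega_i=2^{1-M}\binom{M-1}{i-1},\qquad \mu_i=\Big(i-\frac{M+1}2\Big)\Delta,\qquad \Delta^2=\frac{2q}{\alpha(M-1)}.$$
*For all small $\tau$, the recursion of Section II has a fixed point that converges to this law, with $P_i\sim q/(4\alpha(M-1)L)$.*

*Proof.* Put $\gamma_j=-\alpha\sum_{i\le j}\omega_i\mu_i$. For a constant solution, (4) gives $k_j=0$. Then (5) gives $\sum_i\omega_i\mu_i=0$ and $q\lambda_j/(2\Delta_j)=\gamma_j$. As the means are increasing, $\gamma_j>0$. By (6), all gaps equal some $\Delta$. From (3),
$$q\omega_i=\Delta(\gamma_{i-1}+\gamma_i),\qquad \alpha\omega_i\mu_i=\gamma_{i-1}-\gamma_i. \tag{20}$$
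The cases $i=1$ and $i=M$ give $-\Delta\mu_1=\Delta\mu_M=q/\alpha$, which fixes the means. The others give $\gamma_i/\gamma_{i-1}=(M-i)/(i-1)$. Thus $\gamma_j\propto\binom{M-2}{j-1}$, and Pascal's rule gives the weights. These values do solve (3)–(6).

For the recursion, use the unknowns $(\theta,w)$ with $w_i=LP_i$, near the binomial law and $w_i=\Delta^2/8$. Place the cuts at the midpoints of $\mu$. By Lemma 1, it suffices to solve (9) with the output equal to the input. Its first two lines say that $m_j=0$, $d_j=\tau\gamma_j$ and $\sum_i\omega_i\mu_i=0$.

Let $o_j^\pm\asymp1/L$ be the mean distance from $b_j$ under $\phi_j^\pm$. The conditions on $m_j$ and $d_j$ are equivalent to
$$L^{-1}\log\frac{\phi_j^\pm(\mathbb R)\,(o_j^++o_j^-)}{\tau\gamma_j}=0\quad\text{for both signs}.$$
By (10), the left sides converge locally uniformly to $1-\Delta_j^2/(8w_j)$ and $1-\Delta_j^2/(8w_{j+1})$.

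In the last line of (9), substitute $m_j=0$, $d_j=\tau\gamma_j$ and $s_j=\tau\gamma_j(s_j/d_j)$, where $s_j/d_j=O(1/L)$. After division by $\tau$, it converges locally uniformly to $q\omega_i=\Delta_{i-1}\gamma_{i-1}+\Delta_i\gamma_i$.

The binomial law is a zero of this limiting system of $3M-1$ equations in $3M-1$ unknowns. Its Jacobian is nonsingular. Indeed, a null direction preserves, to first order, the equality of the gaps, the relation $w_i=\Delta^2/8$, and the products $\Delta\mu_1$ and $\Delta\mu_M$. So it fixes $\mu$ and $w$. By (20) its weight component is a multiple of $\omega$, and it has sum zero, so it vanishes. Stability of the Brouwer degree now gives the fixed points. ∎

### B. Example 2

Let $f(x)=\alpha x$ with $\alpha>0$, let $h(x)=x$, and let $M=2$. The Kalman–Bucy filter tracks this signal with bounded mean square error.

**Proposition 5.** *From every initial condition, the mean $\bar\mu$ of the filter (7) satisfies*
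$$\liminf_{t\to\infty}e^{-\alpha t}|X_t-\bar\mu_t|>0\qquad\text{almost surely}.$$

*Proof.* Put $\zeta=X-(\mu_1+\mu_2)/2$ and $\ell=\log(\omega_2/\omega_1)$. Then $(\zeta,\Delta,\ell)$ is a Markov process with
$$d\zeta=\Big(\alpha\zeta-\frac q{2\Delta}\sinh\ell\Big)dt+\sqrt q\,dW,\qquad \dot\Delta=\alpha\Delta+\frac q\Delta(3-\cosh\ell),$$
$$d\ell=-\frac{4q}{\Delta^2}\sinh\ell\,dt+\Delta(\zeta\,dt+dB).$$
By Lévy's zero-one law, it suffices to bound the probability of divergence below, uniformly in the starting point. Constants now depend only on $\alpha$ and $q$.

*Step 1: a bound on $1/\Delta$.* Let $Z=1/(p\Delta^3)$ with $p=\omega_1\omega_2$, let $u=\omega_2-\omega_1$, and let $R=|\zeta|+\Delta$. Itô's formula gives
$$d\log Z=\Big(-3\alpha-\frac{4q}{\Delta^2}-\frac q2\Delta Z+p\Delta^2+u\Delta\zeta\Big)dt+u\Delta\,dB .$$
Since $p+u^2\le1$, the drift of $Z^2$ is at most
$$2Z^2\Delta\Big(R-\frac{qZ}4\Big)-2Z^2\Big(\frac{q\Delta Z}4+\frac{4q}{\Delta^2}\Big)\le CR^4-cZ^{8/3}.$$
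Suppose $R\le ae^{\alpha t}$ before a stopping time $\rho$. By Fatou's lemma and Jensen's inequality, $Q(t)=\mathbb E[Z_t^2;\,t<\rho]$ satisfies $Q'\le Ca^4e^{4\alpha t}-cQ^{4/3}$ in integrated form. Comparison gives $Q\le C(t^{-3}+a^4e^{4\alpha t})$, whatever $Z_0$ is. As $\Delta^{-1}\le Z^{1/3}$,
$$\mathbb E[\Delta_t^{-1};\,t<\rho]\le C\big(t^{-1/2}+a^{2/3}e^{2\alpha t/3}\big). \tag{21}$$
Only a $B$-martingale was discarded, so (21) also holds conditionally on $W$.

*Step 2: escape from a large error.* Suppose $\zeta_0=a\ge\max(\Delta_0,1)$, where the subscript now denotes time zero. Both $X_0-\mu_i(0)$ lie in $[a/2,3a/2]$. By (7),
$$\dot\mu_2\le\alpha\mu_2+\frac{3q}{2\Delta},\qquad \dot\mu_1\ge\alpha\mu_1-\frac{3q}{2\Delta}. \tag{22}$$
Let $\rho$ be the first time that
$$N_t=\frac{3q}2\int_0^t\frac{e^{-\alpha s}}{\Delta_s}\,ds+\sqrt q\,\sup_{r\le t}\Big|\int_0^re^{-\alpha s}dW_s\Big|$$
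reaches $a/4$. Before $\rho$, both $e^{-\alpha t}(X-\mu_i)$ lie in $[a/4,2a]$. By (21), $\mathbb EN_\rho\le Ca^{2/3}$, and so $\mathbb P(\rho<\infty)\le Ca^{-1/3}$.

Negative $\zeta_0$ is symmetric. For a large constant $a_0$, divergence thus has probability at least $1/2$ from the set $\mathcal E=\{|\zeta|\ge\max(\Delta,a_0)\}$.

*Step 3: a large gap shrinks.* Start from a large $\Delta_0=a>|\zeta_0|$. Let $\rho$ be the first time that $\Delta=a/2$, $|\zeta|=\Delta$, or $t=1$. Before $\rho$, we have $\Delta\asymp a$ by (19). Integrating the equation for $\log\Delta$ gives
$$\int_0^\rho\cosh\ell\,dt\le Ca^2. \tag{23}$$
Put $s=\ell/\sqrt a$, and apply Itô's formula to $a^{-1/2}\zeta\sin s-\cos s$, which is $O(\sqrt a)$. By (23), the drift of $\zeta$ and the $\sinh$ term of $d\ell$ contribute $O(\sqrt a)$ in total. The remaining drift is
$$\Big(\frac{\Delta\zeta^2}a+\frac{\Delta^2}{2a}\Big)\cos s+\Big(\frac\Delta{\sqrt a}-\frac{\Delta^2}{2a^{3/2}}\Big)\zeta\sin s .$$
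This is at least $ca$ when $|s|\le c$, and is always $O(a^2)$. By (23), the time spent with $|s|>c$ is at most $Ca^2e^{-c\sqrt a}$. Hence $\mathbb P(\rho=1)\le\mathbb E\rho\le Ca^{-1/2}$.

Sum this bound over successive halvings of $\Delta$. For a large constant $a_1\ge a_0$, from any state, the process reaches $\mathcal E\cup\{\Delta\le a_1,\ |\zeta|\le a_1\}$ with probability at least $1/2$.

*Step 4: leaving a bounded set.* Start with $\Delta,|\zeta|\le a_1$. By (19), $\Delta\le a_2$ on $[0,1]$ for some constant $a_2>a_1$. Let $\rho$ be the first time that $|\zeta|=a_2$. On $\{\rho>1\}$, (22) gives
$$W_1\le C+C\int_0^1\Delta^{-1}dt .$$
By (21), the integral up to $\rho\wedge1$ has bounded expectation given $W$. So, given that $W_1$ exceeds a large constant, $\rho\le1$ has probability at least $1/2$. The process therefore reaches $\mathcal E$ with probability bounded below.

Steps 2–4 and the strong Markov property give the required uniform bound. ∎

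The failure comes from the fact that the atoms do not respond directly to measurements. By (21) and (22), their correction grows sublinearly in the error, while the instability grows linearly. By Corollary 1, the conclusion also holds for the limit of the complete algorithm of [7] started from a well separated bimodal prior. The limits are taken in the order $\tau\to0$, then $t\to\infty$.

## VI. Conclusions

The continuous time limit of the scalar PGM filter with k-means clustering has been derived. The component variances vanish like $1/\log(1/\tau)$ with an explicit constant, and the resulting atoms interact through their nearest neighbours. With two modes, the limit is a Wonham filter with moving levels, and it is unaffected by order selection and merging. It almost surely loses an unstable linear signal that a single Gaussian tracks. With any number of modes, the Gaussian steady state of the Ornstein–Uhlenbeck process is replaced by a binomial law. The limit equations for vector states, uniqueness at equal gaps for three or more modes, and the effect of a finite ensemble remain open.
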